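\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\est}{\widehat\chi_{T,n}}
\newcommand{\dconv}{\stackrel{\mathrm{d}}{\longrightarrow}}
\allowdisplaybreaks

\title{Max-Stable Time Series with Arbitrary Memory:\\ Limit Laws and Optimal Rates of Tail Dependence Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
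We study the ratio estimator for tail dependence coefficients of a stationary max-stable time series. Oesting and Rapp proved that it is asymptotically normal under short range dependence (SRD). We remove this assumption. Whenever the denominator is consistent, we give a necessary and sufficient condition for convergence in distribution and identify the limit, for a range of normalizations that includes all those for which the usual bias bound is negligible. As a consequence, the central limit theorem with the standard rate and the true centering extends to series with arbitrarily long memory. For ergodic series, the standard rate holds at \emph{all} intermediate thresholds only under SRD. The rate that Oesting and Rapp conjectured under long range dependence turns out to be minimax optimal, while their conjecture of a non-degenerate limit at this rate is false in general.
\end{abstract}

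\section{Introduction}

Extreme observations of a stationary time series $(X_t)_{t\in\ZZ}$ often arrive in groups. For a finite set $T\subset\mathbb N_0$ with $0\in T$ and $h:=\max T\ge1$, this tendency is measured by the tail dependence coefficient
\[
\chi_T:=\lim_{u\to\infty}\chi_T(u),\qquad \chi_T(u):=\PP(X_t>u\text{ for all }t\in T\mid X_0>u).
\]
If the series is max-stable, the limit exists. The coefficient of a pair $\{0,t\}$ is then $\chi_t=2-\theta_t$, where $\theta_t$ is the pairwise extremal coefficient and $\chi_0=1$.

Throughout this paper, $X$ is stationary and max-stable with $\alpha$-Fr\'echet margins, so that $p(u):=\PP(X_0>u)=1-\exp(-u^{-\alpha})$. Given a threshold $u=u_n$, we estimate $\chi_T$ by
\begin{equation}\label{eq:est}
\est:=\frac{M_n}{N_n}:=\frac{\sum_{t=1}^n\one\{X_{t+s}>u\text{ for all }s\in T\}}{\sum_{t=1}^n\one\{X_t>u\}},
\end{equation}
with $0/0:=0$. We write $p_n=p(u_n)$ and $k_n=np_n$, and call $(u_n)$ \emph{intermediate} if $u_n\to\infty$ and $k_n\to\infty$.

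Central limit theorems for such estimators under mixing conditions can be found in \cite{DM,Drees,BK}. Oesting and Rapp \cite[Theorem 6]{OR} replaced mixing by
\begin{equation}\label{eq:SRD}
\sum_{t=1}^\infty(2-\theta_t)<\infty .
\end{equation}
Under \eqref{eq:SRD}, they showed that $\sqrt{k_n}(\est-\chi_T(u_n))$ is asymptotically normal for every intermediate sequence, and that one may center at $\chi_T$ if $np_n^3\to0$. By \cite{MORS}, condition \eqref{eq:SRD} is short range dependence (SRD) in the sense of \cite{KS}, and its failure is long range dependence (LRD). For $\chi_t=Ct^{-\delta}$ with $\delta\in(0,1)$, it is conjectured in \cite[Section 5]{OR} that the rate $\sqrt{n^\delta p_n}$ leads to a positive limiting variance and to a non-degenerate limit law. Limit theorems for tail dependence estimators under long memory have since been obtained for linear time series \cite{SOS}, a class that does not cover the present setting.

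Our main result, Theorem \ref{thm:main}, assumes neither summability nor mixing. It gives a necessary and sufficient condition for $r_n(\est-\chi_T(u_n))$ to converge in distribution and describes the limit. It requires that $N_n/k_n\to1$ in probability and that $r_n$ does not grow too fast; $r_np_n\to0$ is always enough. From it we deduce Theorem \ref{thm:standard}, which contains the theorem of \cite{OR} and also applies to series whose coefficients $\chi_t$ decay arbitrarily slowly.

We then determine in which sense \eqref{eq:SRD} marks a phase transition for the ratio \eqref{eq:est}. In \cite{OR}, such a transition is proved for the denominator only. For ergodic series, we show that the standard rate holds at all intermediate thresholds if and only if $X$ is SRD. Under LRD, series with identical coefficients $\chi_t=Ct^{-\delta}$ can have different rates and limit laws, and the conjectured limit can be degenerate. The conjectured rate is nevertheless the minimax rate for estimators based on exceedances.

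The proofs treat the exceedance times as a Boolean model and reduce the estimator to its first Poisson chaos. This kind of reduction was used in \cite{Sur,BDS} for Boolean models of fixed intensity with regularly varying grain sizes. Here the intensity tends to zero, the grains are arbitrary and possibly infinite, and the error bound is uniform over all max-stable series.

Section \ref{sec:ms} sets up the representation. Section \ref{sec:var} deals with the variance of \eqref{eq:est}, and Section \ref{sec:lim} contains the limit theorems. The phase transition is the subject of Section \ref{sec:phase}. The proofs of Theorems \ref{thm:red} and \ref{thm:converse} are given in the appendices.

\section{Max-Stable Time Series}\label{sec:ms}

We first collect the facts on exceedance sets that are needed later. Unless stated otherwise, $u\ge1$. We abbreviate
\[
\lambda=u^{-\alpha},\qquad p=1-e^{-\lambda}\in[\lambda/2,\lambda],\qquad k=np,\qquad s_n=\sum_{t=0}^n\chi_t,\qquad q_n=\sum_{t=0}^n\chi_t^2,
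\]
and write $\lambda_n=u_n^{-\alpha}$. The letter $K$ denotes positive constants that depend only on $T$ and may change from line to line. The letter $S$ always ranges over the nonempty subsets of $T$.

By \cite{dH}, we may assume $X_t=\max_i\Gamma_i^{-1/\alpha}W^{(i)}_t$. Here $(\Gamma_i)$ is a unit rate Poisson process on $(0,\infty)$, and the $W^{(i)}$ are independent copies of a nonnegative process $W$ with $\EE W_t^\alpha=1$. On the space of nonempty subsets of $\ZZ$, define
\[
\nu(\cdot)=\int_0^\infty\PP\big(\{t:W_t^\alpha>y\}\in\cdot\big)\,\dd y .
\]
The nonempty sets among $\{t:(W_t^{(i)})^\alpha>\Gamma_i/\lambda\}$ form a Poisson process $\eta$ with intensity $\lambda\nu$. We call them \emph{clusters}. Their union is $\cE=\{t:X_t>u\}$. For finite nonempty $B\subset\ZZ$, we have
\[
\nu(A:A\cap B\ne\emptyset)=\EE\max_{t\in B}W_t^\alpha=:\theta_B,\qquad \nu(A:T\subset A)=\chi_T,\qquad \nu(A:s,t\in A)=\chi_{t-s}.
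\]
The extremal coefficients $\theta_B$ determine $\nu$, so $\nu$ is shift invariant.

Conversely, every shift invariant $\nu$ with $\nu(0\in A)=1$ occurs. Indeed, take a Poisson process $\{(y_i,A_i)\}$ with intensity $\dd y\,\nu(\dd A)$, $y>0$, and put
\begin{equation}\label{eq:TM}
X_t=\max\{y_i^{-1/\alpha}:t\in A_i\}.
\end{equation}
For this correspondence between extremal coefficients and random sets, see \cite{SS,JNS}.

We write $\nu(f)$ for the integral of $f$, and $\nu(f;\mathcal B)$ for its integral over $\mathcal B$. The restriction $\nu_0$ of $\nu$ to $\{0\in A\}$ is a probability measure with $\nu_0(|A|)=\sum_{t\in\ZZ}\chi_t$. Thus SRD means $\nu_0(|A|)<\infty$. Put
\begin{align*}
L_{n,S}(A)&=\#\{1\le t\le n:(t+S)\cap A\neq\emptyset\},\qquad L_n=L_{n,\{0\}},\qquad H_n=L_{n,T},\\
O_n(A,B)&=\#\{1\le t\le n:t+T\text{ meets both }A\text{ and }B\}.
\end{align*}
For $\phi\ge0$, shift invariance gives
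\begin{equation}\label{eq:palm}
\nu\big(L_n\phi(L_n)\big)=\sum_{t=1}^n\nu_0\big(\phi(|A\cap[1-t,n-t]|)\big).
\end{equation}

The contribution of an isolated cluster $A$ to $M_n-\chi_TN_n$ is
\[
G_n(A)=\sum_{t=1}^ng_t(A),\qquad g_t(A)=\one\{t+T\subset A\}-\chi_T\one\{t\in A\}.
\]
Note that $|G_n|\le L_n\le H_n$. To account for overlaps, consider the centered variable $F_n=M_n-\chi_T(u)N_n$. By inclusion--exclusion,
\[
F_n=\sum_Sc_SL_{n,S}(\cE),\qquad c_S=(-1)^{|S|+1}-\chi_T(u)\one\{S=\{0\}\}.
\]
With $D_AF=F(\eta+\delta_A)-F(\eta)$, we obtain
\begin{align}
D_AF_n&=\sum_Sc_S\sum_{t=1}^n\one\{(t+S)\cap A\ne\emptyset\}\,\one\{(t+S)\cap\cE=\emptyset\},\label{eq:DF}\\
G_{n,u}(A):=\EE D_AF_n&=\sum_Sc_Se^{-\lambda\theta_S}L_{n,S}(A).\label{eq:Gu}
\end{align}
The $t$-th summand of $F_n$, namely $\one\{t+T\subset\cE\}-\chi_T(u)\one\{t\in\cE\}$, depends only on $\cE\cap(t+T)$ and takes values in an interval of length one. Hence
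\begin{equation}\label{eq:Dbounds}
|D_AF_n|\le H_n(A),\qquad |D_BD_AF_n|\le2O_n(A,B).
\end{equation}
The same bounds hold for $N_n$, and moreover $0\le D_AN_n\le L_n(A)$.

\begin{lemma}\label{lem:basic}
We have $|\chi_T(u)-\chi_T|\le K\lambda$, $|G_{n,u}-G_n|\le K\lambda H_n$ and $\nu(H_n^2)\le Kns_n$.
\end{lemma}

\begin{proof}
Inclusion--exclusion gives $\chi_T(u)=\sum_S(-1)^{|S|+1}(1-e^{-\lambda\theta_S})/p$ and $\chi_T=\sum_S(-1)^{|S|+1}\theta_S$, as well as $G_n=\sum_S(-1)^{|S|+1}L_{n,S}-\chi_TL_n$. Since $1\le\theta_S\le|T|$, the first two bounds follow. The third follows from $H_n\le\sum_{s\in T}L_{n,\{s\}}$ and $\nu(L_{n,\{s\}}^2)=\sum_{|t|<n}(n-|t|)\chi_t$.
\end{proof}

Finally, we need two standard facts about a Poisson process with intensity $\mu$. The first is the Poincar\'e inequality \cite[Proposition 2.5]{LPS}: for integrable $F$,
\begin{equation}\label{eq:poinc}
\Var F\le\EE\int(D_AF)^2\mu(\dd A).
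\end{equation}
The second is that, for finite $\mu$ and $f\ge-1$, the Poisson laws with intensities $\mu$ and $(1+f)\mu$ satisfy
\begin{equation}\label{eq:TV}
d_{\mathrm{TV}}\le\tfrac12\big(e^{\mu(f^2)}-1\big)^{1/2},
\end{equation}
because the likelihood ratio has second moment $e^{\mu(f^2)}$. We write $I(f)=\sum_{A\in\eta}f(A)-\lambda\nu(f)$, so that $D_AI(f)=f(A)$ and $\Var I(f)=\lambda\nu(f^2)$.

\section{Variance behavior}\label{sec:var}

The following bounds concern the ratio itself. They hold for every sample size and every dependence structure.

\begin{prop}\label{prop:var}
Let $X$ be a stationary max-stable time series with $\alpha$-Fr\'echet margins, and put $\rho^2=s_n/k$. Then
\begin{gather}
\EE(N_n/k-1)^2\le K\rho^2,\qquad \EE\big(\est-\chi_T(u)\big)^2\le K\rho^2,\label{eq:mse}\\
\Big|\sqrt{\Var\est}-\sqrt{\lambda\,\nu\big(G_n^2/(k+L_n)^2\big)}\Big|\le K\rho\,(\rho+\sqrt\lambda).\label{eq:var}
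\end{gather}
\end{prop}

\begin{proof}
By \eqref{eq:Dbounds}, \eqref{eq:poinc} and Lemma \ref{lem:basic}, the variances of $N_n$ and $F_n$ are at most $Kk^2\rho^2$. For $Y=(k-N_n)_+$, we have $|D_A(Y^2)|\le2YL_n(A)$. So \eqref{eq:poinc} gives
\[
\EE Y^4\le(\EE Y^2)^2+4\lambda\nu(L_n^2)\,\EE Y^2\le Kk^4\rho^4 .
\]
Consequently, $\PP(N_n<k/2)\le K\min(\rho^2,\rho^4)$. As $|\est-\chi_T(u)|\le2|F_n|/k+\one\{N_n<k/2\}$, this proves \eqref{eq:mse}.

Next, put $N^*=\max(N_n,k/2)$ and $\chi^*=M_n/N^*\in[0,1]$. Then $\|\est-\chi^*\|_2\le K\rho^2$ and $\EE(\chi^*-\chi_T)^2\le K(\rho^2+\lambda^2)$. Fix $A$, suppress it in $G_n$, $L_n$ and $H_n$, and let
\[
J=O_n(A,\cE)+L_n\one\{N_n<k/2\}.
\]
Since $O_n(A,\cE)\le H_n$ and $\EE O_n(A,\cE)\le\lambda|T|H_n$, we have $\EE J^2\le K(\lambda+\rho^2)H_n^2$. Comparing summands shows that $|D_AM_n-G_n-\chi_TL_n|\le J$ and $|D_AN^*-L_n|\le J$. Now
\[
D_A\chi^*=\frac{D_AM_n-\chi^*D_AN^*}{N^*+D_AN^*}.
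\]
The numerator differs from $G_n$ by at most $2J+L_n|\chi^*-\chi_T|$. The denominator is at least $k/2$ and differs from $k+L_n$ by at most $|N_n-k|+J$. With $\overline G=G_n/(k+L_n)$, we therefore get
\[
|D_A\chi^*-\overline G|\le\frac2k\Big(3J+L_n|\chi^*-\chi_T|+L_n|N_n/k-1|\Big).
\]
By \eqref{eq:poinc},
\[
\Var\big(\chi^*-I(\overline G)\big)\le K\lambda k^{-2}(\lambda+\rho^2)\,\nu(H_n^2)\le K\rho^2(\lambda+\rho^2).
\]
The triangle inequality for standard deviations yields \eqref{eq:var}.
\end{proof}

\begin{rem}\label{rem:conj}
Suppose that $\chi_t=Ct^{-\delta}$ for $t\ge1$, where $\delta\in(0,1)$, and that $u_n\to\infty$ and $n^\delta p_n\to\infty$. Then $\rho^{-2}$ is of order $n^\delta p_n$, and \eqref{eq:var} gives
\begin{equation}\label{eq:conj}
n^\delta p_n\Var\est=n^{\delta-2}\,\nu\bigg(\frac{G_n^2}{(1+L_n/k_n)^2}\bigg)+o(1).
\end{equation}
The right-hand side is bounded. The conclusion of \cite[Conjecture 10]{OR} holds along $(u_n)$ exactly if it has a positive limit. Linearizing the ratio, as in the delta method, would omit the term $L_n/k_n$. Theorem \ref{thm:three}(c) shows that this can give the wrong order of magnitude.
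\end{rem}

\section{Limit laws and asymptotic normality}\label{sec:lim}

Under LRD, second moments may be dominated by clusters that are almost never observed. We therefore measure errors in $L^1$. Define
\[
\Delta_n=\EE\Big|\frac{N_n}{k}-1\Big|,\qquad \varepsilon_n=\min\Big\{p,\ \sqrt p\,\Delta_n,\ \sqrt{q_n/n}\Big\}.
\]
As $N_n\ge0$ has mean $k_n$, the condition $\Delta_n\to0$ is equivalent to $N_n/k_n\to1$ in probability. Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise, and let $a_n>0$ be the unique solution of
\begin{equation}\label{eq:an}
\lambda\,\nu\big(\psi(L_n/a_n)\big)=1 .
\end{equation}

\begin{thm}\label{thm:red}
There is $\lambda_0>0$, depending only on $T$, such that the following holds for every stationary max-stable time series with $\alpha$-Fr\'echet margins, all $n$ and all $\lambda\le\lambda_0$. We have $a_n/10\le k\Delta_n\le3a_n/2$ and
\[
\EE|F_n-I(G_{n,u})|\le Kk\,\varepsilon_n,\qquad \EE|I(G_{n,u})-I(G_n)|\le Kkp\,\Delta_n .
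\]
\end{thm}

\begin{proof}
See Appendix \ref{app:red}.
\end{proof}

This leads to our main result. Given a rate $r_n>0$, define finite measures on $\RR$ by
\[
\Lambda_n(B)=\lambda_n\,\nu\Big(\frac{r_n}{k_n}G_{n,u_n}\in B\setminus\{0\}\Big),\qquad \Theta_n(\dd x)=\frac{x^2}{1+x^2}\Lambda_n(\dd x).
\]
They depend on $X$ only through its extremal coefficients $\theta_B$, $B\subset\{1,\dots,n+h\}$.

\begin{thm}\label{thm:main}
Let $X$ be any stationary max-stable time series with $\alpha$-Fr\'echet margins. Assume that $u_n\to\infty$, $\Delta_n\to0$ and $r_n\varepsilon_n\to0$.
\begin{enumerate}[(a)]
\item The sequence $r_n(\est-\chi_T(u_n))$ converges in distribution if and only if $\Theta_n$ converges weakly to a finite measure $\Theta$ and $\int x\,\Theta_n(\dd x)$ converges to some $m\in\RR$. The limit is infinitely divisible, with characteristic function
\[
z\mapsto\exp\bigg\{-imz+\int\Big(e^{izx}-1-\frac{izx}{1+x^2}\Big)\frac{1+x^2}{x^2}\,\Theta(\dd x)\bigg\},
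\]
where the integrand is $-z^2/2$ at $x=0$.
\item Suppose that $\int x^2\Lambda_n(\dd x)\to\sigma^2\in[0,\infty)$. Then $r_n(\est-\chi_T(u_n))\dconv\cN(0,\sigma^2)$ if and only if $\int_{|x|>\epsilon}x^2\Lambda_n(\dd x)\to0$ for every $\epsilon>0$.
\item If $r_np_n\Delta_n\to0$, then $G_{n,u_n}$ may be replaced by $G_n$ in the definition of $\Lambda_n$. If $r_np_n\to0$, then in addition $\chi_T(u_n)$ may be replaced by $\chi_T$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:rates}
The condition $r_n\varepsilon_n\to0$ holds in each of the following cases.
\begin{enumerate}[(i)]
\item $r_np_n\to0$. For $r_n=\sqrt{k_n}$, this is the bias condition $np_n^3\to0$ of \cite{OR}.
\item $r_n\Delta_n=O(1)$, that is, $r_n$ is at most the rate of the denominator. By \eqref{eq:mse}, this includes $r_n=\sqrt{k_n/s_n}$, and hence both the rate proved and the rate conjectured in \cite{OR}.
\item $\sum_t\chi_t^2<\infty$ and $r_n=o(\sqrt n)$. This includes $r_n=\sqrt{k_n}$ for all thresholds.
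\end{enumerate}
The condition cannot be relaxed to $r_n\varepsilon_n=O(1)$. Take an iid series, $T=\{0,1\}$, $np_n^2\to\infty$ and $r_n=\sqrt n$. Then $F_n$ is a sum of bounded $1$-dependent variables and has variance $np_n^2(1-p_n)$, so the limit is $\cN(0,1)$. On the other hand, $G_n=0$ holds $\nu$-a.e., and $\int x^2\Lambda_n(\dd x)=O(p_n)$ by Lemma \ref{lem:basic}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On the event $\{N_n>0\}$, whose probability tends to one,
\[
r_n\big(\est-\chi_T(u_n)\big)=\frac{k_n}{N_n}\cdot\frac{r_nF_n}{k_n}.
\]
By Theorem \ref{thm:red} and Slutsky's lemma, this converges in distribution if and only if $r_nI(G_{n,u_n})/k_n$ does, and the limits agree. The logarithm of the characteristic function of the latter variable is $\int(e^{izx}-1-izx)\Lambda_n(\dd x)$. This has the form displayed in (a), with $\Theta_n$ and $\int x\,\Theta_n(\dd x)$ in place of $\Theta$ and $m$. Infinitely divisible laws written in this form converge weakly if and only if their measures converge weakly and their constants converge, and the limit is then given by the limiting pair \cite[\S19]{GK}. This proves (a).

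Under the condition in (b), $x^2\Lambda_n(\dd x)$ converges weakly to $\sigma^2\delta_0$. As $1/(1+x^2)$ and $x/(1+x^2)$ are bounded and continuous, (a) applies with $\Theta=\sigma^2\delta_0$ and $m=0$. Conversely, the limit $\cN(0,\sigma^2)$ forces $\Theta=\sigma^2\delta_0$. Then $\liminf_n\int_{|x|\le\epsilon}x^2\Lambda_n(\dd x)\ge\sigma^2$, which gives the condition.

Part (c) follows from the last bound of Theorem \ref{thm:red} and the first bound of Lemma \ref{lem:basic}.
\end{proof}

We now turn to the standard rate. Condition \eqref{eq:SRD} restricts the size of a cluster, whereas the ratio reacts mainly to its composition. The latter is captured by
\[
G(A)=\sum_{t\in\ZZ}g_t(A),\qquad V(A)=\sup\sum_j\Big(\sum_{t\in I_j}g_t(A)\Big)^2,
\]
where $A$ is finite and the supremum is over finite families of disjoint intervals $I_j\subset\ZZ$.

\begin{thm}\label{thm:standard}
Assume that $\nu$-almost every cluster is finite and that
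\begin{equation}\label{eq:V}
\nu_0\big(V(A)/|A|\big)<\infty .
\end{equation}
Put $\sigma^2=\nu_0(G(A)^2/|A|)$, and let $(u_n)$ be intermediate. If $p_nq_n+p_n^2s_n\to0$, then
\[
\sqrt{np_n}\,\big(\est-\chi_T(u_n)\big)\dconv\cN(0,\sigma^2).
\]
If $np_n^3\to0$, then, without any condition on $s_n$ or $q_n$,
\[
\sqrt{np_n}\,\big(\est-\chi_T\big)\dconv\cN(0,\sigma^2).
\]
\end{thm}

\begin{rem}
Since $V(A)\le|A|^2$, SRD implies \eqref{eq:V}. It also implies that clusters are finite and that $s_n$ and $q_n$ are bounded. Hence both limit relations of \cite[Theorem 6]{OR} are special cases. The variance $\sigma^2$ may vanish, as it does for iid series.

The new assumption is strictly weaker. Let $T=\{0,1\}$, and let $\ell\ge1$ be a random integer with finite mean. Let $B$ be one of the sets
\[
\{0\},\qquad\{0,1,2\},\qquad\{0,1,3,4,\dots,3\ell-3,3\ell-2\},
\]
each with probability $1/3$, and put $\nu=(\EE|B|)^{-1}\sum_{i\in\ZZ}\PP(B+i\in\cdot)$. Then $\chi_T=1/2$, $V(A)\le|A|$ and $\sigma^2>0$. However, $\chi_{3t}$ is proportional to $\EE(\ell-t)_+$ for $t\ge1$, and this can tend to zero arbitrarily slowly.
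\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:standard}]
We have $\psi(x)\le2x\min(x,1)$ for $x\ge0$. By \eqref{eq:palm}, for every $\epsilon>0$,
\[
\lambda_n\nu\Big(\psi\Big(\frac{L_n}{\epsilon k_n}\Big)\Big)\le\frac4\epsilon\,\nu_0\Big(\min\Big(\frac{|A|}{\epsilon k_n},1\Big)\Big)\to0 .
\]
Thus $a_n=o(k_n)$, and $\Delta_n\to0$ by Theorem \ref{thm:red}. Take $r_n=\sqrt{k_n}$. In the first case, $r_n\varepsilon_n\le\sqrt{p_nq_n}\to0$, and $r_np_n\Delta_n\le Kp_n\sqrt{s_n}\to0$ by \eqref{eq:mse}. In the second case, $r_np_n\to0$. By Theorem \ref{thm:main}(b) and (c), it remains to show that
\begin{equation}\label{eq:lind}
n^{-1}\nu(G_n^2)\to\sigma^2,\qquad n^{-1}\nu(G_n^2;G_n^2>\epsilon k_n)\to0 .
\end{equation}

As clusters are finite, $\nu(f)=\sum_{j\in\ZZ}\nu(f/|A|;j\in A)=\sum_j\nu_0(f(A+j)/|A|)$ for $f\ge0$. So for $x\ge0$,
\[
\frac1n\nu(G_n^2;G_n^2>x)=\nu_0\bigg(\frac1{|A|}\cdot\frac1n\sum_{j\in\ZZ}G_n(A+j)^2\,\one\{G_n(A+j)^2>x\}\bigg).
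\]
Here $G_n(A+j)$ is the sum of $g_t(A)$ over $t\in[1-j,n-j]$. These intervals are disjoint when $j$ runs through a residue class modulo $n$. Hence the inner average is at most $V(A)\one\{V(A)>x\}$. For fixed $A$, there are $n-O(1)$ intervals that contain $A$, and only $O(1)$ others meet it. So for $x=0$, the inner average tends to $G(A)^2$. Dominated convergence gives \eqref{eq:lind}.
\end{proof}

\section{Long Range Dependence and the Phase Transition}\label{sec:phase}

By Theorem \ref{thm:standard}, LRD does not rule out the standard rate at high thresholds. The next result shows that it always rules it out at some thresholds. Recall from \cite{KaS} that $X$ is ergodic if and only if $s_n=o(n)$. We do not treat non-ergodic series in this result.

\begin{thm}\label{thm:converse}
Let $X$ be a stationary max-stable time series with $\alpha$-Fr\'echet margins and $s_n=o(n)$. For each fixed $T$, the following are equivalent.
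\begin{enumerate}[(i)]
\item $X$ is SRD.
\item $\sqrt{np_n}(\est-\chi_T(u_n))$ has a normal limit, possibly degenerate, for every intermediate sequence.
\item $\sqrt{np_n}(\est-\chi_T(u_n))$ is tight for every intermediate sequence.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{thm:standard} shows that (i) implies (ii), which clearly implies (iii). The remaining implication is proved in Appendix \ref{app:conv}.
\end{proof}

Beyond the transition, the pairwise coefficients determine neither the rate nor the type of the limit. We show this with clusters built from null recurrent renewal processes and from long intervals. Both are classical sources of long memory \cite{Sam}, and the second is known to produce stable limits \cite{MRRS,Sur}.

\begin{thm}\label{thm:three}
Let $\delta\in(0,1)$ and $0<C<2^{-\delta}$. There are three stationary max-stable time series, each with $2-\theta_t=Ct^{-\delta}$ for all $t\ge1$, such that $Z_n=\est-\chi_T(u_n)$ behaves as follows whenever $u_n\to\infty$ and $n^\delta p_n\to\infty$.
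\begin{enumerate}[(a)]
\item For the first series, $\sqrt{n^\delta p_n}\,Z_n\dconv\cN(0,\sigma_a^2)$ and $n^\delta p_n\Var Z_n\to\sigma_a^2>0$.
\item For the second series, $\sqrt{n^\delta p_n}\,Z_n\to0$ in probability and $n^\delta p_n\Var Z_n\to0$. If also $n^{1-\delta}p_n^2\to0$, which is possible exactly for $\delta>1/3$, then $\sqrt{np_n}\,Z_n\dconv\cN(0,\sigma_b^2)$. For $T=\{0,1\}$, we have $\sigma_b^2=C(1-C)$.
\item For the third series, $(np_n)^{\delta/(1+\delta)}Z_n$ converges to a non-degenerate $(1+\delta)$-stable law. Moreover, $\sqrt{n^\delta p_n}\,Z_n\to0$ in probability and $n^\delta p_n\Var Z_n\to0$, although $n^{\delta-2}\nu(G_n^2)$ has a positive limit.
\end{enumerate}
\end{thm}

\begin{rem}
If $n^\delta p_n^3\to0$, the bias is negligible at the rate $\sqrt{n^\delta p_n}$. So the non-degenerate limit conjectured at the end of \cite[Section 5]{OR} exists for the first series, while the other two are counterexamples.
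\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:three}]
By \eqref{eq:TM}, it suffices to specify $\nu$. In all cases, $\Delta_n=O((n^\delta p_n)^{-1/2})$ by \eqref{eq:mse}, and
\[
n^{\delta-2}\nu(L_n^2)\to C_\delta:=\frac{2C}{(1-\delta)(2-\delta)}.
\]
We always apply Theorem \ref{thm:main} with $G_n$ in the definition of $\Lambda_n$. This is allowed for $r_n=\sqrt{n^\delta p_n}$, in which case $\int x^2\Lambda_n(\dd x)\sim n^{\delta-2}\nu(G_n^2)$.

For $0<c\le2^{-\delta}$, the sequence $1,c,c2^{-\delta},c3^{-\delta},\dots$ is bounded and log-convex. By Kaluza's theorem \cite{Kal}, such a sequence is the renewal sequence of a renewal process, and this process is recurrent because the sequence is not summable. Let $\tau\ni0$ be its two-sided set of renewal times, with first positive point $\tau_1$. The measure $\nu^c=\EE\sum_{j=0}^{\tau_1-1}\delta_{\tau-j}$ is shift invariant, and its restriction to $\{0\in A\}$ is the law of $\tau$. Quantities belonging to $\nu^c$ carry a superscript $c$.

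On $\{t\in A\}$, the parts of $A$ before and after $t$ are independent under $\nu^c$, and $g_t^c$ has mean zero. Therefore $\nu^c(g^c_sg^c_t)=0$ for $|s-t|\ge h$, and
\begin{equation}\label{eq:ren}
n^{-1}\nu^c\big((G_n^c)^2\big)\to\sum_{|t|<h}\nu^c(g_0^cg_t^c),\qquad \nu^c(L_n^3)\le6n(s_n^c)^2=O(n^{3-2\delta}).
\end{equation}

\medskip\noindent\textbf{First series.}
Take $c=2^{-\delta}$, $w=C/c$ and $\nu=w\nu^c+(1-w)\sum_t\delta_{\{t\}}$. Then $\chi_T=w\chi_T^c$ and $G_n=G_n^c+(1-w)\chi_T^cL_n$. The singletons contribute $O(n)$ to each moment. So \eqref{eq:ren} gives
\[
n^{\delta-2}\nu(G_n^2)\to\sigma_a^2:=(1-w)^2(\chi_T^c)^2C_\delta>0,\qquad \int|x|^3\Lambda_n(\dd x)=O\big((n^\delta p_n)^{-1/2}\big),
\]
and Theorem \ref{thm:main}(b) applies. Omitting $L_n/k_n$ in \eqref{eq:conj} causes an error of at most $2n^{\delta-2}\nu(L_n^3)/k_n\to0$. This proves the convergence of the variance.

\medskip\noindent\textbf{Second series.}
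Take $\nu=\nu^C$. Then $\nu(G_n^2)=O(n)$, and the first two claims follow from Theorem \ref{thm:main}(b) and \eqref{eq:conj}. Now let $n^{1-\delta}p_n^2\to0$, so that $\delta>1/3$. Then $p_n^2s_n\to0$. Also $p_nq_n\to0$, because $q_n=O(n^{(1-2\delta)_+}\log n)$ and $(1-2\delta)_+<(1-\delta)/2$. As in the proof of Theorem \ref{thm:standard}, it remains to check \eqref{eq:lind}.

The first part of \eqref{eq:lind} is \eqref{eq:ren}, which also identifies $\sigma_b^2$. For the second part, normalize $\nu$ on $\{L_n\ge1\}$ to a probability measure. Along each residue class modulo $h$, the variables $g_t$, $1\le t\le n$, are martingale differences with $\sum_tg_t^2\le L_n$. Burkholder's inequality gives $\nu(G_n^4)\le K\nu(L_n^2)$. Hence $\nu(G_n^4)/(nk_n)\le Ks_n/k_n\to0$, as required.

\medskip\noindent\textbf{Third series.}
Give each interval of $\ell$ integers the mass $\chi_{\ell-1}-2\chi_\ell+\chi_{\ell+1}$, which is nonnegative by convexity. Summation shows that this $\nu$ has the prescribed coefficients. For $1\le j\le\min(n,\ell)$, exactly $n+\ell-2j+1$ such intervals satisfy $L_n\ge j$. Hence
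\[
\nu(L_n\ge j)=(n-j+1)(\chi_{j-1}-\chi_j)+\chi_j,\qquad1\le j\le n .
\]
In particular, $\nu(L_n>y)\le C'ny^{-1-\delta}$ for all $y>0$ and some constant $C'$. With $d_n=k_n^{1/(1+\delta)}$, we also get $\lambda_n\nu(L_n>xd_n)\to C\delta x^{-1-\delta}$ for $x>0$. The tail bound and \eqref{eq:an} imply $a_n=O(d_n)$. So $r_n=k_n/d_n$ satisfies $r_n\Delta_n=O(1)$.

For intervals, $|G_n-(1-\chi_T)L_n|\le h$, where $\chi_T=\chi_h<1$. Thus, for $x>0$,
\[
\Lambda_n((x,\infty))\to C\delta(1-\chi_T)^{1+\delta}x^{-1-\delta},\qquad\Lambda_n((-\infty,-x))\to0,
\]
and both tails are at most $2C'x^{-1-\delta}$. Integration by parts and dominated convergence verify the conditions of Theorem \ref{thm:main}(a). The limit is the centered stable law with this L\'evy measure. Since $\sqrt{n^\delta p_n}=o(r_n)$, we have $\sqrt{n^\delta p_n}Z_n\to0$ in probability. Finally, $n^{\delta-2}\nu(G_n^2)\to(1-\chi_T)^2C_\delta$, whereas the main term in \eqref{eq:conj} is at most $n^{\delta-2}\nu(\min(L_n,k_n)^2)=O(p_n^{1-\delta})$.
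\end{proof}

The conjectured rate is correct in the worst case, and no other use of the exceedances improves it.

\begin{thm}\label{thm:minimax}
Let $1=\omega_0\ge\omega_1\ge\dots$ be positive and $\bar s_n=\sum_{t=0}^n\omega_t$. Let $\mathcal C$ be the class of stationary max-stable time series with $\alpha$-Fr\'echet margins and $\chi_t\le\omega_t$ for all $t\ge1$. There is $c>0$, depending only on $T$ and $(\omega_t)$, such that for all $n$ and all $u\ge1$,
\[
c\min\Big(1,\frac{\bar s_n}{np}\Big)\le\inf_{\widetilde\chi}\sup_{\mathcal C}\EE(\widetilde\chi-\chi_T)^2\le\sup_{\mathcal C}\EE(\est-\chi_T)^2\le K\min\Big(1,\frac{\bar s_n}{np}\Big)+Kp^2 .
\]
The infimum is over all measurable functions of $(\max(X_t,u))_{1\le t\le n+h}$.
\end{thm}

Thus $\est$ is rate optimal whenever $np_n^3=O(\bar s_n)$. The optimal rate is the standard one exactly if $(\omega_t)$ is summable. For $\omega_t=Ct^{-\delta}$ and $n^\delta p_n\to\infty$, it is $\sqrt{n^\delta p_n}$.

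\begin{proof}
The upper bound follows from \eqref{eq:mse} and Lemma \ref{lem:basic}. For the lower bound, we use Le Cam's two-point method. Put $d=2h+1$, $\pi_j=\omega_{(j+1)d}$ and $\Pi=\sum_{j=0}^n\pi_j$. By monotonicity, $\bar s_n\le d+d\Pi\le d(1+1/\omega_d)\Pi$. Let the random set $B$ contain the points $jd$, $0\le j\le n$, independently with probabilities $\pi_j$. On nonempty sets, define
\[
\nu'=\frac1\Pi\sum_{i\in\ZZ}\PP(B+i\in\cdot),\qquad\nu''=\frac1{\Pi|T|}\sum_{i\in\ZZ}\PP(B+T+i\in\cdot).
\]
Both measures give mass one to $\{0\in A\}$, and mass at most $Kn/\Pi$ to the sets meeting $[1,n+h]$.

Each $t>h$ is uniquely of the form $jd+e$ with $j\ge1$ and $|e|\le h$. Under both measures,
\[
\chi_t\le\Pi^{-1}\sum_{i=0}^n\pi_i\pi_{i+j}\le\pi_j\le\omega_t .
\]
Under $\nu'$, we have $\chi_1=\dots=\chi_h=0$ and $\chi_T=0$. Under $\nu''$, we have $\chi_T\ge1/|T|$. Hence the series \eqref{eq:TM} built from $(1-w)\nu'+w\nu''$ lies in $\mathcal C$ for $0\le w\le\omega_h$.

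Compare $w=\omega_h/2$ with $w=(1+\epsilon)\omega_h/2$, where $0<\epsilon\le1$. The two values of $\chi_T$ differ by at least $\gamma=\epsilon\omega_h/(2|T|)$. The density of the second measure with respect to the first is within $\epsilon$ of one. The censored sample is a function of the points $(y_i,A_i)$ with $y_i<\lambda$ and $A_i\cap[1,n+h]\ne\emptyset$, whose total intensity is at most $Kk/\Pi$. If $\epsilon^2$ is a sufficiently small multiple of $\min(1,\Pi/k)$, then by \eqref{eq:TV} the two laws of the sample are within total variation distance $1/2$. So under one of them, any given estimator errs by at least $\gamma/2$ with probability at least $1/4$.
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:red}}\label{app:red}

We begin with a version of \eqref{eq:poinc} for the convex function $\psi$. It is an analogue of the $p$-Poincar\'e inequality of \cite{Tra}. Call $F(\eta)$ \emph{local} if it is a function, of at most polynomial growth, of the finitely many independent Poisson counts $\eta(\{A:A\cap[1,n+h]=B\})$, $B\neq\emptyset$. All functionals in this appendix are local.

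\begin{lemma}\label{lem:psi}
If $F$ is local, then $\EE\psi(F-\EE F)\le2\lambda\,\EE\int\psi(D_AF)\,\nu(\dd A)$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $\eta_s$ and $\eta'_{1-s}$ be independent Poisson processes with intensities $s\lambda\nu$ and $(1-s)\lambda\nu$. Put $f_s(\xi)=\EE F(\xi+\eta_{1-s}')-\EE F$. Differentiating the Poisson weights gives $\partial_sf_s=-\lambda\int D_Af_s\,\nu(\dd A)$, and then
\[
\frac{\dd}{\dd s}\EE\psi\big(f_s(\eta_s)\big)=\lambda\,\EE\int\Big[\psi(f_s+D_Af_s)-\psi(f_s)-\psi'(f_s)D_Af_s\Big](\eta_s)\,\nu(\dd A).
\]
Termwise differentiation is justified by polynomial growth. Since $|\psi'(z+v)-\psi'(z)|\le\min(2|v|,4)\le2\psi'(|v|)$, the bracket is at most $2\psi(D_Af_s)$. By Jensen's inequality, $\EE\psi(D_Af_s(\eta_s))\le\EE\psi(D_AF)$. Integrating over $s\in[0,1]$ gives the claim.
\end{proof}

We will repeatedly use $2|x|-1\le\psi(x)\le\min(x^2,2|x|)$. Put $R=F_n-I(G_{n,u})$. Then $\EE R=0$ and $D_AR=D_AF_n-\EE D_AF_n$. Applying Lemma \ref{lem:psi} twice and using \eqref{eq:Dbounds}, we get for every $b>0$ that
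\begin{equation}\label{eq:twice}
\EE\psi(R/b)\le4\lambda^2\iint\psi\big(2O_n(A,B)/b\big)\,\nu(\dd A)\,\nu(\dd B).
\end{equation}
We bound the right-hand side in three ways, one for each term in $\varepsilon_n$.

First, $\iint O_n\,\dd\nu\,\dd\nu=n\theta_T^2$. Hence $\EE|R|\le b/2+8\lambda^2n\theta_T^2$. Letting $b\to0$ gives $\EE|R|\le Kkp$.

Second,
\[
\iint O_n^2\,\dd\nu\,\dd\nu=\sum_{s,t=1}^n\nu(A\text{ meets }s+T\text{ and }t+T)^2\le\sum_{s,t=1}^n\Big(\sum_{i,j\in T}\chi_{t+j-s-i}\Big)^2\le Knq_n .
\]
The choice $b=\lambda\sqrt{nq_n}$ gives $\EE|R|\le Kk\sqrt{q_n/n}$.

Third, $H_n\le\sum_{s\in T}L_{n,\{s\}}$. By convexity, shift invariance and \eqref{eq:an},
\begin{equation}\label{eq:H}
\lambda\,\nu\big(\psi(H_n/(|T|a_n))\big)\le1 .
\end{equation}
Moreover, $\psi(x)/x$ is nondecreasing on $(0,\infty)$, $O_n(A,B)\le H_n(A)$ and $\int O_n(A,B)\,\nu(\dd B)=\theta_TH_n(A)$. Therefore
\[
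\int\psi\big(2O_n(A,B)/b\big)\,\nu(\dd B)\le\theta_T\,\psi\big(2H_n(A)/b\big).
\]
For $b=2|T|a_n$, it follows from \eqref{eq:twice} and \eqref{eq:H} that $\EE\psi(R/b)\le4|T|\lambda$. Jensen's inequality gives the first of the bounds
\begin{equation}\label{eq:third}
\EE|R|\le K\sqrt\lambda\,a_n,\qquad\EE\big|N_n-k-e^{-\lambda}I(L_n)\big|\le K\sqrt\lambda\,a_n .
\end{equation}
The second follows in the same way, since $\EE D_AN_n=e^{-\lambda}L_n(A)$. In addition, Lemmas \ref{lem:basic} and \ref{lem:psi} together with \eqref{eq:H} give $\EE|I(G_{n,u}-G_n)|\le K\lambda a_n$.

It remains to compare $a_n$ with $k\Delta_n=\EE|N_n-k|$. Lemma \ref{lem:psi} gives $\EE\psi((N_n-k)/a_n)\le2$, so $k\Delta_n\le3a_n/2$. The lower bound rests on an $L^1$-estimate of the type proved in \cite{MR}, for which we give a direct argument. Let $\phi=\min(L_n/a_n,1)$. By \eqref{eq:an}, $\lambda\nu(\phi^2)\le1$ and $\lambda\nu(L_n\phi)\ge a_n/2$. In particular, $|\EE e^{iI(\phi)}|\ge1-\frac12\EE I(\phi)^2\ge\frac12$. The Mecke formula yields
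\[
\EE\big[I(L_n)e^{iI(\phi)}\big]=\lambda\,\nu\big(L_n(e^{i\phi}-1)\big)\,\EE e^{iI(\phi)} .
\]
Hence $\EE|I(L_n)|\ge\frac12\lambda\nu(L_n\sin\phi)\ge\frac14a_n\sin1\ge a_n/5$. By \eqref{eq:third},
\[
k\Delta_n\ge\big(e^{-\lambda}/5-K\sqrt\lambda\big)a_n\ge a_n/10
\]
for all sufficiently small $\lambda$. Substituting $a_n\le10k\Delta_n$ in the preceding bounds finishes the proof. \qed

\section{Proof of Theorem \ref{thm:converse}}\label{app:conv}

Assume that $s_n=o(n)$ and $\nu_0(|A|)=\infty$. We show that (iii) fails. At a suitable fixed threshold, we add clusters to $\eta$ in such a way that its law changes little, while $F_n$ moves by much more than $\sqrt n$. This way of bounding fluctuations from below follows \cite{Cha}.

\medskip\noindent\textbf{Step 1: The additional clusters.}
We claim that there are $x_n\ge1$ with
\begin{equation}\label{eq:xn}
\nu(L_n^2;L_n\le x_n)\big/\max(n,x_n^2)\to\infty .
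\end{equation}
Otherwise there is $Q<\infty$ such that, for infinitely many $n$, we have $\nu(L_n^2;L_n\le x)\le Q\max(n,x^2)$ for all $x\ge1$. For these $n$ and $x\ge\sqrt n$, it follows that $\nu(L_n;x<L_n\le2x)\le4Qx$. Summing over $x=2^j\sqrt n<\epsilon n$ and using Lemma \ref{lem:basic}, we obtain
\[
\nu(L_n;L_n>\sqrt n)\le8Q\epsilon n+\frac{\nu(L_n^2)}{\epsilon n}\le8Q\epsilon n+\frac{Ks_n}\epsilon
\]
for every $\epsilon>0$. So the left-hand side is $o(n)$. Along these $n$, we therefore have $n^{-1}\nu(L_n\min(L_n,y))\le Q+o(1)$ for each fixed $y$. By \eqref{eq:palm}, the expression on the left tends to $\nu_0(\min(|A|,y))$. Letting $y\to\infty$ gives $\nu_0(|A|)\le Q$, a contradiction.

Now put
\[
\phi_n(y)=\min\big(y,(2x_n-y)_+\big),\qquad b_n^2=\nu\big(L_n\phi_n(L_n)\big),\qquad f_n=\phi_n(L_n)/b_n,\qquad\iota_n=x_n/b_n .
\]
By \eqref{eq:xn}, $b_n/\sqrt n\to\infty$ and $\iota_n\to0$. Moreover, $0\le f_n\le\iota_n$, $\nu(f_n^2)\le1$ and $\nu(f_nL_n)=b_n$. As $H_n\le|T|(L_n+h)$, we have $H_n\le KL_n\le2Kx_n$ on $\{f_n>0\}$.

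\medskip\noindent\textbf{Step 2: Their effect on $F_n$.}
Fix $u\ge1$ and $\kappa\in(0,1]$. Let $\eta'$ be a Poisson process with intensity $\kappa f_n\nu$, independent of $\eta$. We show that
\begin{equation}\label{eq:shift}
F_n(\eta+\eta')-F_n(\eta)=\kappa\,\nu(f_nG_{n,u})+o_\PP(b_n).
\end{equation}
Let $w_{t,S}=\nu(f_n;A\text{ meets }t+S)$ for $1\le t\le n$, and $w_{t,S}=0$ otherwise. Then $w_{t,S}\le|T|\iota_n$ and $\sum_tw_{t,S}\le\nu(f_nH_n)\le Kb_n$.

Consider the $t$-th summand of $F_n(\eta+\eta')-F_n(\eta)-\sum_{A\in\eta'}D_AF_n(\eta)$. If $j$ clusters of $\eta'$ meet $t+T$, this summand vanishes for $j\le1$, and has modulus at most $j+1\le2j(j-1)$ otherwise. So the whole expression has $L^1$-norm at most $2\sum_tw_{t,T}^2\le K\iota_nb_n$.

Given $\eta$, the sum $\sum_{A\in\eta'}D_AF_n(\eta)$ has variance at most $\nu(f_nH_n^2)\le K\iota_nb_n^2$. By \eqref{eq:DF}, its conditional mean is
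\[
\kappa\,\nu(f_nG_{n,u})+\kappa\sum_Sc_S\sum_tw_{t,S}\,\xi_{t,S},\qquad\xi_{t,S}=\one\{(t+S)\cap\cE=\emptyset\}-e^{-\lambda\theta_S}.
\]

To control the last sum, we show that the weights vary slowly. For $1\le t<n$, shift invariance gives
\[
w_{t+1,S}-w_{t,S}=\nu\big(f_n(A+1)-f_n(A);A\text{ meets }t+S\big).
\]
The integrand has modulus at most $1/b_n$. It vanishes unless $L_n(A)\le2x_n+1$ and $A$ meets $\{0,n\}$. The latter event has measure at most $2$, and the former implies $H_n\le Kx_n$. Including the two jumps at the ends, we get $\sum_{t\in\ZZ}|w_{t+1,S}-w_{t,S}|\le K\iota_n$.

Replacing $\xi_{t,S}$ by $\ell^{-1}\sum_{i=1}^\ell\xi_{t+i,S}$ therefore changes $\sum_tw_{t,S}\xi_{t,S}$ by at most $K\ell\iota_n$. By \eqref{eq:poinc} and Lemma \ref{lem:basic}, each of these averages has variance at most $Ks_\ell/\ell$. Hence
\[
\Big\|\sum_tw_{t,S}\,\xi_{t,S}\Big\|_2\le Kb_n\sqrt{s_\ell/\ell}+K\ell\iota_n .
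\]
Divide by $b_n$, and let first $n\to\infty$ and then $\ell\to\infty$. This proves \eqref{eq:shift}.

\medskip\noindent\textbf{Step 3: The threshold.}
The vector $v(\lambda)=(c_Se^{-\lambda\theta_S})_S$ of coefficients in \eqref{eq:Gu} does not depend on $n$. It is defined and real analytic for all $\lambda>0$. If $|S|\ge2$, then $\theta_S>1$. Indeed, otherwise $\chi_t=1$ for some $t\ge1$, so $\chi_{jt}=1$ for all $j$, which contradicts $s_n=o(n)$. Also, $\chi_T(u)\to1$ as $\lambda\to\infty$. Consequently, $e^\lambda v(\lambda)$ converges as $\lambda\to\infty$ to the vector $v_*$ with entry $1$ at the singletons $\{s\}$, $s\in T\setminus\{0\}$, and $0$ elsewhere.

Fix $\lambda_*\in(0,1]$. A linear form that annihilates $v(\lambda)$ for all $\lambda<\lambda_*$ does so for all $\lambda>0$ by analyticity, and hence annihilates $v_*$. So $v_*$ is a linear combination of finitely many $v(\lambda)$ with $\lambda<\lambda_*$. In other words, there are constants $\beta_j$ and thresholds $u^{(j)}>\lambda_*^{-1/\alpha}$, none depending on $n$, such that
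\[
\sum_j\beta_jG_{n,u^{(j)}}=\sum_{s\in T\setminus\{0\}}L_{n,\{s\}}\ge L_n-|A\cap[1,h]| .
\]
Integrating against $f_n\nu$ gives $\sum_j\beta_j\nu(f_nG_{n,u^{(j)}})\ge b_n-h\iota_n$. Hence there are $u>\lambda_*^{-1/\alpha}$ and $c>0$ such that $|\nu(f_nG_{n,u})|\ge3cb_n$ for infinitely many $n$.

\medskip\noindent\textbf{Step 4: Conclusion.}
Take this $u$ and $\kappa^2=\lambda/5$. Restricted to the clusters that meet $[1,n+h]$, the laws of $\eta$ and $\eta+\eta'$ are within total variation distance $\frac12(e^{1/5}-1)^{1/2}<\frac14$, by \eqref{eq:TV}. Along the subsequence from Step 3, \eqref{eq:shift} shows that one of $|F_n(\eta)|$ and $|F_n(\eta+\eta')|$ exceeds $\kappa cb_n$ with probability tending to one. Therefore $\PP(|F_n|>\kappa cb_n)\ge1/3$ for infinitely many $n$.

Recall that $|\est-\chi_T(u)|\ge|F_n|/n$ and $b_n/\sqrt n\to\infty$. Applying the above with $\lambda_*=1/i$ for $i=1,2,\dots$, we find integers $n_1<n_2<\dots$ and thresholds $u_{n_i}>i^{1/\alpha}$ such that $n_ip(u_{n_i})\ge i$ and
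\[
\PP\Big(\sqrt{n_ip(u_{n_i})}\,\big|\widehat\chi_{T,n_i}-\chi_T(u_{n_i})\big|>i\Big)\ge\frac13 .
\]
For all other $n$, put $u_n=n^{1/(2\alpha)}$. The resulting sequence is intermediate and violates (iii). \qed

\end{document}
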